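# A SHORT PROOF OF THE $\epsilon$-APPROXIMATE NONSMOOTH OPTIMALITY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helou, Santos, and Simões proved that every local minimizer of a problem in $\mathbb{R}^n$ with a locally Lipschitz objective and finitely many locally Lipschitz constraints satisfies a sequential optimality condition, the $\epsilon$-ANOC, with no constraint qualification. We give a short, self-contained proof of this theorem that uses no subdifferential calculus. We fix a quadratic penalty, average the data over balls of radius $\epsilon$, and set an ordinary gradient to zero. The same argument covers equality constraints and shows that the sequence of radii may be prescribed in advance.

**Key words.** nonsmooth optimization, sequential optimality condition, quadratic penalty, averaged functions

**AMS subject classifications.** 90C26, 90C30, 90C46

## 1. Introduction.

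This note concerns the problem

$$\text{(P)}\qquad \min_{\boldsymbol{x}\in\mathbb{R}^n} f(\boldsymbol{x})\quad\text{s.t.}\quad \boldsymbol{c}(\boldsymbol{x})\le\boldsymbol{0},$$

in which $f:\mathbb{R}^n\to\mathbb{R}$ and $\boldsymbol{c}=(c_1,\dots,c_p):\mathbb{R}^n\to\mathbb{R}^p$ are assumed only to be locally Lipschitz.

Without a constraint qualification (CQ), a local minimizer of (P) may have no Lagrange multipliers. For smooth data, it is nevertheless a limit of points at which the Karush–Kuhn–Tucker system holds up to a vanishing error. This is the approximate KKT (AKKT) condition [1, 2]. Versions for Lipschitz data, written in terms of limiting subgradients and coderivatives, are due to Tuyen, Yao, and Wen [12] and Mehlitz [11].

Helou, Santos, and Simões [7] proposed a condition that involves only ordinary gradients, collected over a ball of radius $\epsilon$ in the spirit of Goldstein [6] and of gradient sampling [3]. They called it the *$\epsilon$-approximate nonsmooth optimality condition* ($\epsilon$-ANOC). Their main theorem [7, Theorem 2.7] states that it holds at every local minimizer of (P). The delicate requirement is that the product of the radius and the multipliers tend to zero. To meet it, they minimize continuous approximations of a discontinuous penalty function and extract the multipliers by Clarke's calculus. A shorter derivation is possible from [12], but it also rests on a subdifferential calculus and on Clarke's formula for subgradients in terms of nearby gradients.

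Here we prove the theorem, with the same hypotheses and conclusion, without either tool. The sets of gradients in the $\epsilon$-ANOC already contain the gradients of differentiable functions, namely the averages of $f$ and $c_i$ over balls of radius $\epsilon$. A penalty argument for smooth problems therefore applies directly. We fix the penalty parameter before choosing $\epsilon$, so the multipliers stay bounded as $\epsilon\downarrow0$ and the requirement on their product is immediate.

Both ingredients are classical. Choosing a quadratic penalty that is large on a small sphere, and then taking an interior minimizer, is McShane's proof of the multiplier rule [10]. The same penalty underlies [1, 2]. Averaged functions go back to Steklov. They were used by Warga [13] to derive necessary conditions for Lipschitz data, and by Mayne and Polak [9] and Ermoliev, Norkin, and Wets [5] in nonsmooth minimization. Our Lemma 2.2 is a known property of these averages (compare Lin, Zheng, and Jordan [8, Theorem 3.1]), and we prove it in the form needed here. Our contribution is to combine the two ingredients into a proof of the $\epsilon$-ANOC. We do not revisit the algorithm studied in [7].

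Section 2 contains the complete proof. Section 3 compares it with the earlier arguments, and section 4 concludes.

We use the following notation:

- $\|\cdot\|$ and $\|\cdot\|_\infty$ denote the Euclidean and maximum norms.
- $\mathcal{B}(\boldsymbol{x},\epsilon):=\{\boldsymbol{y}:\|\boldsymbol{y}-\boldsymbol{x}\|\le\epsilon\}$.
- $t_+:=\max\{t,0\}$, and $\mathbb{R}^p_+$ is the nonnegative orthant.
- $\operatorname{cl}\operatorname{conv}\mathcal{X}$ is the closed convex hull of $\mathcal{X}$.
- $\mathbb{E}$ is the mean over $\boldsymbol{u}\in\mathcal{B}(\boldsymbol{0},1)$ with respect to normalized Lebesgue measure.

## 2. Establishing the $\epsilon$-ANOC by averaging.

We first recall the objects used in [7]. For a locally Lipschitz function $g:\mathbb{R}^n\to\mathbb{R}$, let $\mathcal{D}^g$ be any set of full measure at whose points $g$ is differentiable. Such a set exists by Rademacher's theorem. For $\epsilon>0$, put

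$$\mathcal{G}^g_\epsilon(\boldsymbol{x}):=\operatorname{cl}\operatorname{conv}\nabla g\big(\mathcal{B}(\boldsymbol{x},\epsilon)\cap\mathcal{D}^g\big),\qquad 
\mathcal{I}_\epsilon(\boldsymbol{x}):=\{i: c_i(\boldsymbol{y})\ge0\text{ for some }\boldsymbol{y}\in\mathcal{B}(\boldsymbol{x},\epsilon)\}.$$

The optimality condition concerns solutions $(\boldsymbol{x},\boldsymbol{v},\boldsymbol{\mu},\epsilon)\in\mathbb{R}^n\times\mathbb{R}^n\times\mathbb{R}^p_+\times(0,\infty)$ of the system

$$\boldsymbol{v}\in\mathcal{G}^f_\epsilon(\boldsymbol{x})+\sum_{i=1}^p\mu_i\,\mathcal{G}^{c_i}_\epsilon(\boldsymbol{x}),\qquad \mu_i=0\ \text{ for all } i\notin\mathcal{I}_\epsilon(\boldsymbol{x}).\tag{2.1}$$

**Definition 2.1** ($\epsilon$-ANOC [7, Definitions 2.2 and 2.6]). *A feasible point $\boldsymbol{x}^*$ of* (P) *satisfies the $\epsilon$-ANOC if* (2.1) *has a sequence of solutions $(\boldsymbol{x}^k,\boldsymbol{v}^k,\boldsymbol{\mu}^k,\epsilon_k)$ with*

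$$\boldsymbol{x}^k\to\boldsymbol{x}^*,\qquad \boldsymbol{v}^k\to\boldsymbol{0},\qquad \epsilon_k\downarrow0,\qquad \epsilon_k\|\boldsymbol{\mu}^k\|_\infty\to0.$$

*Omitting the last limit defines the weak $\epsilon$-ANOC.*

The proof needs one lemma, about the average

$$g^\epsilon(\boldsymbol{x}):=\mathbb{E}\,g(\boldsymbol{x}+\epsilon\boldsymbol{u}).$$

**Lemma 2.2.** *Let $g:\mathbb{R}^n\to\mathbb{R}$ be locally Lipschitz. Then $g^\epsilon\to g$ uniformly on bounded sets as $\epsilon\downarrow0$. For every $\epsilon>0$, the function $g^\epsilon$ is differentiable, and $\nabla g^\epsilon(\boldsymbol{x})\in\mathcal{G}^g_\epsilon(\boldsymbol{x})$ for all $\boldsymbol{x}$.*

*Proof.* The first claim holds because $g$ is uniformly continuous on bounded sets. Now fix $\boldsymbol{x}$ and $\epsilon$, and let $L$ be a Lipschitz constant of $g$ on $\mathcal{B}(\boldsymbol{x},\epsilon+1)$. For almost every $\boldsymbol{u}\in\mathcal{B}(\boldsymbol{0},1)$ we have $\boldsymbol{x}+\epsilon\boldsymbol{u}\in\mathcal{D}^g$. For such $\boldsymbol{u}$, the quotient

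$$\frac{g(\boldsymbol{x}+\epsilon\boldsymbol{u}+\boldsymbol{d})-g(\boldsymbol{x}+\epsilon\boldsymbol{u})-\nabla g(\boldsymbol{x}+\epsilon\boldsymbol{u})^T\boldsymbol{d}}{\|\boldsymbol{d}\|},\qquad 0<\|\boldsymbol{d}\|\le1,$$

is at most $2L$ in absolute value and tends to zero as $\boldsymbol{d}\to\boldsymbol{0}$. By dominated convergence, its mean tends to zero as well. Thus $g^\epsilon$ is differentiable at $\boldsymbol{x}$, with

$$\nabla g^\epsilon(\boldsymbol{x})=\mathbb{E}\,\nabla g(\boldsymbol{x}+\epsilon\boldsymbol{u}).$$

The integrand lies almost everywhere in the closed convex set $\mathcal{G}^g_\epsilon(\boldsymbol{x})$, and hence so does its mean. □

The next statement is [7, Theorem 2.7]. It contains [7, Theorem 2.5], the corresponding result for the weak $\epsilon$-ANOC.

**Theorem 2.3.** *If $f$ and $\boldsymbol{c}$ are locally Lipschitz, then every local minimizer $\boldsymbol{x}^*$ of* (P) *satisfies the $\epsilon$-ANOC.*

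*Proof.* Take any $\delta>0$ so small that $\boldsymbol{x}^*$ minimizes $f$ over the feasible points of $\mathcal{B}(\boldsymbol{x}^*,\delta)$, and let $\mathcal{S}$ be the boundary of this ball. For $\rho>0$, define

$$P_\rho(\boldsymbol{x}):=f(\boldsymbol{x})+\frac{\rho}{2}\sum_{i=1}^p\big(c_i(\boldsymbol{x})_+\big)^2+\frac12\|\boldsymbol{x}-\boldsymbol{x}^*\|^2 .$$

At a feasible point of $\mathcal{S}$ we have $P_\rho\ge f(\boldsymbol{x}^*)+\delta^2/2$, and at an infeasible point $P_\rho\to\infty$ as $\rho\to\infty$. The open sets $\{P_\rho>f(\boldsymbol{x}^*)\}$ therefore cover the compact set $\mathcal{S}$. They grow with $\rho$, so we can fix $\rho$ such that

$$\min_{\mathcal{S}}P_\rho>f(\boldsymbol{x}^*)=P_\rho(\boldsymbol{x}^*).$$

Let $P^\epsilon_\rho$ be obtained from $P_\rho$ by replacing $f$ and $c_i$ with $f^\epsilon$ and $c_i^\epsilon$. By Lemma 2.2, $P^\epsilon_\rho$ is differentiable and converges to $P_\rho$ uniformly on $\mathcal{B}(\boldsymbol{x}^*,\delta)$ as $\epsilon\downarrow0$. Hence $\min_{\mathcal{S}}P^\epsilon_\rho>P^\epsilon_\rho(\boldsymbol{x}^*)$ for all sufficiently small $\epsilon\in(0,1]$. For each such $\epsilon$, the minimum of $P^\epsilon_\rho$ over the ball is attained at an interior point $\boldsymbol{x}$. The equation $\nabla P^\epsilon_\rho(\boldsymbol{x})=\boldsymbol{0}$ reads

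$$\boldsymbol{v}:=\boldsymbol{x}^*-\boldsymbol{x}=\nabla f^\epsilon(\boldsymbol{x})+\sum_{i=1}^p\mu_i\nabla c_i^\epsilon(\boldsymbol{x}),\qquad\text{where }\ \mu_i:=\rho\,c_i^\epsilon(\boldsymbol{x})_+\ge0 .$$

Lemma 2.2 now gives the inclusion in (2.1). If $i\notin\mathcal{I}_\epsilon(\boldsymbol{x})$, then $c_i<0$ on $\mathcal{B}(\boldsymbol{x},\epsilon)$, so $c_i^\epsilon(\boldsymbol{x})\le0$ and $\mu_i=0$. Thus, for every sufficiently small $\epsilon$, system (2.1) has a solution with

$$\|\boldsymbol{x}-\boldsymbol{x}^*\|=\|\boldsymbol{v}\|<\delta,\qquad 
\|\boldsymbol{\mu}\|_\infty\le M_\delta:=\rho\max_{\boldsymbol{y}\in\mathcal{B}(\boldsymbol{x}^*,\delta+1)}\|\boldsymbol{c}(\boldsymbol{y})\|_\infty,\tag{2.2}$$

where $M_\delta$ does not depend on $\epsilon$. Apply this to a sequence $\delta_k\downarrow0$, choosing each $\epsilon_k$ so small that, in addition, $\epsilon_kM_{\delta_k}\le\delta_k$ and $\epsilon_k\le\epsilon_{k-1}/2$ (with $\epsilon_0:=1$). The resulting solutions satisfy all four limits of Definition 2.1. □

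The proof is now complete. The remark and corollary below are by-products of it.

*Remark* 2.4. Suppose that (P) also has locally Lipschitz equality constraints $h_j(\boldsymbol{x})=0$, $j=1,\dots,l$. Add $\frac{\rho}{2}\sum_j h_j(\boldsymbol{x})^2$ to $P_\rho$ and average the $h_j$ along with the other data. The same proof gives (2.1) with the additional term $\sum_j\lambda_j\mathcal{G}^{h_j}_\epsilon(\boldsymbol{x})$, where $\lambda_j:=\rho\,h_j^\epsilon(\boldsymbol{x})$. These multipliers are also bounded independently of $\epsilon\le1$, so we obtain $\epsilon_k\|(\boldsymbol{\mu}^k,\boldsymbol{\lambda}^k)\|_\infty\to0$. This is the extension stated in [7, Remark 2.8].

The authors of [7] discuss how quickly $\epsilon_k$ has to decrease. Since (2.2) holds for all small $\epsilon$, any rate is admissible, provided that the points $\boldsymbol{x}^k$ may be chosen accordingly.

**Corollary 2.5.** *Under the assumptions of Theorem* 2.3, *let positive sequences $\epsilon_k\downarrow0$ and $t_k\to\infty$ be given. Then* (2.1) *has solutions $(\boldsymbol{x}^k,\boldsymbol{v}^k,\boldsymbol{\mu}^k,\epsilon_k)$ with $\boldsymbol{x}^k\to\boldsymbol{x}^*$, $\boldsymbol{v}^k\to\boldsymbol{0}$, and $\|\boldsymbol{\mu}^k\|_\infty\le t_k$. In particular, taking $t_k=\epsilon_k^{-1/2}$, the $\epsilon$-ANOC holds with the given radii.*

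*Proof.* Let $d_k$ be the infimum of $\|\boldsymbol{x}-\boldsymbol{x}^*\|+\|\boldsymbol{v}\|$ over the solutions of (2.1) with $\epsilon=\epsilon_k$ and $\|\boldsymbol{\mu}\|_\infty\le t_k$. It is finite, since there are solutions with $\boldsymbol{\mu}=\boldsymbol{0}$. For each small $\delta>0$, (2.2) gives $d_k<2\delta$ once $\epsilon_k$ is small enough and $t_k\ge M_\delta$. Hence $d_k\to0$, and it suffices to choose, for each $k$, a solution within $1/k$ of the infimum. □

## 3. Relation with earlier proofs.

This section explains in what sense the proof above is simpler than those previously available. Nothing quoted here is used in section 2.

Write $\partial g$ and $\partial_Lg$ for the Clarke and limiting subdifferentials of a locally Lipschitz function $g$, so that $\partial_Lg\subset\partial g$. Clarke's gradient formula [4, Theorem 2.5.1] states that $\partial g(\boldsymbol{x})$ is the convex hull of all limits of sequences $\nabla g(\boldsymbol{y}^j)$ with $\boldsymbol{y}^j\in\mathcal{D}^g$ and $\boldsymbol{y}^j\to\boldsymbol{x}$. Consequently,

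$$\partial_Lg(\boldsymbol{x})\subset\partial g(\boldsymbol{x})\subset\mathcal{G}^g_\epsilon(\boldsymbol{x})\qquad\text{for all }\epsilon>0.\tag{3.1}$$

The original proof consists of Lemmas 2.3 and 2.4 and Theorems 2.5 and 2.7 of [7]. It multiplies a shifted objective by two cutoff functions. It must then show that the minimizers of the resulting penalty function converge and that the cutoffs do not suppress the objective. Finally, it renormalizes a convex combination of subgradients to obtain the multipliers.

The shortest earlier route that we know passes through [12, Theorem 3.1]; see also [11, Theorem 3.2]. For a local minimizer of (P), that theorem provides points $\boldsymbol{x}^k\to\boldsymbol{x}^*$, multipliers $\mu_i^k=b_k\,c_i(\boldsymbol{x}^k)_+$ with $b_k>0$, and vectors

$$\boldsymbol{v}^k\in\partial_Lf(\boldsymbol{x}^k)+\sum_{i=1}^p\mu_i^k\,\partial_Lc_i(\boldsymbol{x}^k),\qquad \boldsymbol{v}^k\to\boldsymbol{0}.$$

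The $\epsilon$-ANOC follows from (3.1) by choosing $\epsilon_k$ after $\boldsymbol{\mu}^k$. Although [12] predates the $\epsilon$-ANOC, we regard this deduction as known. The same applies to its variant in which the penalty argument of [12] is run with Clarke subgradients throughout. Table 1 lists what each route requires.

TABLE 1. *Ingredients of the three proofs.*

| Task | Proof in [7] | Penalty with subgradients, as in [12] | Section 2 |
|---|---|---|---|
| Locate the penalized minimizers | Cluster points of the minimizers and of the cutoff values | Cluster points of the minimizers | One strict inequality on a sphere, preserved by averaging |
| Obtain stationarity | Nonsmooth Fermat, sum, product, and chain rules | Nonsmooth Fermat, sum, and chain rules | An ordinary gradient vanishes |
| Identify the multipliers | Carathéodory's theorem and renormalization | Explicit formula | Explicit formula |
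| Reach the sets $\mathcal{G}^g_\epsilon$ | Clarke's gradient formula | Clarke's gradient formula | Lemma 2.2 |

All three routes need Rademacher's theorem to define the sets $\mathcal{G}^g_\epsilon$. All three also contain one further measure-theoretic step. In the earlier routes it is the Fubini argument inside the proof of the gradient formula, and here it is the use of dominated convergence in Lemma 2.2. The lemma thus replaces the gradient formula, and it also removes the need to construct a subdifferential and prove its calculus rules. Those rules do give [11, 12] finer information, about limiting subgradients at single points, but the $\epsilon$-ANOC does not require it.

## 4. Conclusion.

For problems in $\mathbb{R}^n$ with locally Lipschitz data and finitely many constraints, the necessity of the $\epsilon$-ANOC follows from McShane's penalty argument applied to averaged functions. Averaging over a ball of radius $\epsilon$ accounts for both the sets $\mathcal{G}^g_\epsilon$ and the index set $\mathcal{I}_\epsilon$, and fixing the penalty parameter first controls the multipliers. No CQ and no generalized derivative enters the proof.
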